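# Where the Non-Backtracking Matrix of a Sparse Block Model Can Have Informative Eigenvectors

Claude

*Autonomous unpublished manuscript*

## Abstract

This article asks which eigenvectors of the non-backtracking matrix, read on the nodes as null vectors of the Bethe-Hessian, are linearly correlated with the communities of a sparse graph. We consider the degree-corrected stochastic block model with fixed parameters, bounded weights and a mean degree that does not depend on the class. For each class direction above the Kesten–Stigum threshold, Dall'Amico, Couillet and Tremblay singled out two real values: the classical outlier and a second value inside the bulk. We prove that, without degree correction, this list cannot be extended. With high probability, every eigenvalue other than $0,\pm1$ that has an eigenvector correlated with the direction lies within $o(1)$ of one of the two values. With degree correction, the same holds up to a finite set of non-real algebraic integers, and an example shows that this set cannot be dropped. Both real values do carry correlated approximate null vectors.

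## 1. Introduction

Spectral clustering on sparse networks owes much of its success to the non-backtracking matrix $B$ (Krzakala et al., 2013). When its spectrum is computed on a random graph with communities, three groups of eigenvalues appear besides the trivial values $0,\pm1$:

1. a few real *outliers*;
2. a *bulk* of mostly complex eigenvalues, spread over a disk;
3. a few real *inner* eigenvalues, lying inside that disk.

The first group is known to be informative. The third is the basis of the algorithm of Dall'Amico et al. (2021). We ask whether any other eigenvalue could serve the same purpose.

### 1.1 Informative Eigenvalues

The matrix $B$ is indexed by directed edges, with $B_{(ij)(lm)}=\delta_{jl}(1-\delta_{im})$. If $Bg=zg$, the node vector $x_i=\sum_{j\sim i}g_{ij}$ is a null vector of the Bethe-Hessian
$$H_z=(z^2-1)I+D-zA,$$
where $A$ and $D$ are the adjacency and degree matrices. Conversely, by the Ihara–Bass formula, every $z\neq0,\pm1$ at which $H_z$ is singular is an eigenvalue of $B$.

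Consider a block model with mean degree $c$, second weight moment $\Phi$ and class eigenvalues $\nu_p$. The outliers are near $\nu_p\Phi$. Dall'Amico et al. (2021, Claim 1) argue that one should instead use the null vectors at $\zeta_p\approx c/\nu_p$. On the basis of simulations, they also state in their Section 2.3.1 that the disk contains no other informative eigenvalue.

This is not a routine fact. The eigenvectors of $B$ are not orthogonal, so the label vector could correlate with many of them at once.

### 1.2 Non-Backtracking Spectra: Related Work

Bordenave et al. (2018) located the outliers of the sparse stochastic block model and proved that their eigenvectors are informative. Gulikers et al. (2017) and Stephan and Massoulié (2022) extended this to heterogeneous degrees. For the other eigenvalues, these works give a bound on the modulus, whose sharpness was studied by McKenzie (2026). They do not describe the corresponding eigenvectors.

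The inner eigenvalue was observed by Dall'Amico et al. (2019). Coste and Zhu (2021) proved that it exists when the mean degree grows faster than $\log n$.

A second line of research concerns the negative eigenvalues of $H_r$ for real $r$ on or outside the boundary of the disk (Saade et al., 2014; Mohanty et al., 2024; Stephan and Zhu, 2025). For every fixed mean degree above one, Dong and McKenzie (2026a,b) counted these eigenvalues and proved that their eigenvectors achieve weak recovery above the Kesten–Stigum threshold.

All these results exhibit informative vectors. To our knowledge, none excludes them throughout the disk at bounded degree.

### 1.3 Contributions

Our contributions, all under Assumption 1 below, are the following.

1. We prove that an eigenvalue $z\neq0,\pm1$ with an informative eigenvector must be close to $c/\nu_p$, to $\nu_p\Phi$, or to a finite non-real set. This set is empty for constant weights. The bound holds simultaneously for all eigenvalues, real or complex.
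2. We show that the first two values carry informative approximate null vectors.
3. We construct weights for which the exceptional set is needed.

Section 2 states the results, Section 3 proves them, and Section 4 concludes. Three lemmas and the example are proved in the appendices.

### 1.4 Notation

- $d_i$ is the degree of node $i$, $d(i,j)$ is the graph distance, and $W=I+D$, with entries $W_i=1+d_i$.
- A function $f$ on a tree is *square-summable* if $\sum_iW_i|f_i|^2<\infty$.
- For $z\ne0$ we write $t=1/z$ and $w=1/z^2$.
- "With high probability" means with probability tending to one as $n\to\infty$.

## 2. Informative Null Vectors of $H_z$ in the Sparse Regime

### 2.1 Informal Statement of the Main Result

Project the label vector on the kernel of $H_z$, and let $z$ range over the complex plane. Apart from finitely many degenerate points, the projection is negligible unless $z$ is close to one of two real numbers.

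On the real axis, the reason is that each class direction can make $H_z$ non-positive in only one direction. Off the real axis, an informative null vector would have to be very large on rare, nearly resonant parts of the graph, so large that it could not be normalized.

### 2.2 Main Result

#### 2.2.1 Model and Setting

Each of the $n$ nodes independently receives a label $\ell_i\in\{1,\dots,k\}$ with law $\pi$. It also receives an independent weight $\theta_i\in[\theta_{\min},\theta_{\max}]\subset(0,\infty)$, drawn from a law with $\mathbb E\theta=1$ and $\mathbb E\theta^2=\Phi$. The edges of the graph $\mathcal G$ are then independent, with
$$\mathbb P(A_{ij}=1)=\min\{1,\ \theta_i\theta_jC_{\ell_i\ell_j}/n\}.$$
Let $\Pi=\mathrm{diag}(\pi)$.

**Assumption 1.** *The parameters do not depend on $n$, and:*

1. *$C$ is symmetric, and $C$ and $\pi$ have positive entries;*
2. *$C\Pi\mathbf 1=c\mathbf 1$;*
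3. *$(\nu,v)$ is a real eigenpair of $C\Pi$ with $\nu\neq c$, $\nu^2\Phi>c$ and $\sum_a\pi_av_a^2=1$.*

The third item selects one class direction above the Kesten–Stigum threshold. It may be disassortative, and nothing is required of the other directions. Put
$$\sigma_i=v_{\ell_i},\qquad \lambda=\nu/c,\qquad \mathcal Z=\{c/\nu,\ \nu\Phi\}.$$
By the Perron–Frobenius theorem $|\lambda|<1$, so that $1<|c/\nu|<\sqrt{c\Phi}<|\nu\Phi|$.

#### 2.2.2 Characterization of the Informative Parameters

For $z\in\mathbb C$ and $\eta\ge0$, define
$$\omega_n(z,\eta)=\max\Big\{\frac{|\langle x,\sigma\rangle|}{\sqrt n}\ :\ x\in\mathbb C^n,\ \|x\|\le1,\ \|W^{-1/2}H_zx\|\le\eta\Big\}.$$
Thus $\omega_n(z,0)$ is the best correlation available in $\ker H_z$, even to someone who knows the labels.

**Theorem 1.** *Under Assumption 1, there is a finite set $\mathcal A$ of non-real algebraic integers with the following properties. It depends only on $c$ and the law of the weights, and it is empty if $\theta\equiv1$.*

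*(a) For every $\varepsilon>0$, with high probability, all eigenvalues $\gamma\notin\{0,\pm1\}$ of $B$ at distance at least $\varepsilon$ from $\mathcal Z\cup\mathcal A$ satisfy $\omega_n(\gamma,0)\le\varepsilon$.*

*(b) Let $\mathcal K\subset\{|z|\ge1\}$ be compact and disjoint from $\mathcal Z\cup\mathcal A\cup\{\pm1\}$. For every $\varepsilon>0$ there is $\eta>0$ such that $\sup_{z\in\mathcal K}\omega_n(z,\eta)\le\varepsilon$ with high probability.*

*(c) There is $\omega_0>0$ such that, for $z\in\mathcal Z$ and every $\eta>0$, $\omega_n(z,\eta)\ge\omega_0$ with high probability.*

The exceptional set cannot be removed.

**Proposition 2.** *Fix $C,\pi$ satisfying items 1 and 2 of Assumption 1, and a normalized real eigenpair with $\nu\notin\{0,c\}$. There are a two-valued weight law satisfying Assumption 1 and a constant $\varepsilon>0$ such that $\omega_n(\sqrt{-1},0)\ge\varepsilon$ with high probability.*

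## 3. Proof of Theorem 1

We first reduce the theorem to a statement about the limiting tree. We then prove that statement for real parameters, for non-real parameters, and on the unit circle.

### 3.1 Reduction to the Limiting Tree

The local limit of $\mathcal G$ is a Galton–Watson tree $(T,o)$. The root has $\mathrm{Poi}(c\theta)$ children. Every other vertex has $\mathrm{Poi}(c\theta^*)$ children, where $\theta^*$ is the size-biased weight. This second law has mean $c\Phi>1$. Let $\mathsf f$ be its generating function and $q$ its extinction probability, and put $\alpha=\mathsf f'(q)<1$.

Given $T$, the labels form a stationary reversible Markov chain with transition matrix $C\Pi/c$. Writing $\mathbb E_T$ for the average over labels, we have $\mathbb E_T[\sigma_i\sigma_j]=\lambda^{d(i,j)}$.

For a directed edge $(a,b)$, the *branch* $T_{ab}$ is the component of $b$ once the edge is removed. Degrees are always computed in $T$. A function of rooted labeled graphs is *local* if it depends on a ball of fixed radius. We use the following standard facts (Aldous and Lyons, 2007; van der Hofstad, 2024, Chapter 3).

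- If $F$ is local and $|F|\le \mathrm{const}\cdot W_o$, then $\frac1n\sum_iF(\mathcal G,i)\to\mathbb EF(T,o)$ in probability.
- *Mass transport:* $\mathbb E\sum_im(o,i)=\mathbb E\sum_im(i,o)$ for every isomorphism-invariant $m\ge0$. In particular, what holds almost surely at the root holds almost surely at every vertex.
- Bias $T$ by $d_o$ and choose a uniform neighbor $b$ of $o$. Under this *edge law*, the unlabeled branches $T_{ob}$ and $T_{bo}$ are independent Galton–Watson trees with generating function $\mathsf f$.

A *fork* is a vertex with at least three infinite branches. The expected number of paths of length $j$ from $o$ with only finite side branches is $O(\alpha^j)$. Hence, almost surely, every ray contains infinitely many forks.

Two identities hold on every tree. First,
$$H_z\,t^{d(\cdot,b)}=(z^2-1)\delta_b. \tag{1}$$
In particular, $H_z$ is invertible on a finite tree when $z\ne0,\pm1$. Second, if $f,g$ are square-summable on $T_{ab}\cup\{a\}$, we have Green's formula
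$$\sum_{i\in T_{ab}}\big(f_i(H_zg)_i-g_i(H_zf)_i\big)=z(f_ag_b-f_bg_a). \tag{2}$$

A *field* is a measurable function $x$ of rooted labeled trees with $\|x\|^2:=\mathbb E[W_o|x_o|^2]<\infty$, where $x_i=x(T,i)$. Fields form a Hilbert space in which bounded local functions are dense. By mass transport, $M=W^{-1}H_z$ is bounded on this space, with adjoint $W^{-1}H_{\bar z}$. The same holds, with a uniform bound, on the square-summable functions of any fixed tree. A *null field* is a field with $H_zx=0$.

**Proposition 3.** *Under Assumption 1, there is a set $\mathcal A$ as in Theorem 1 such that:*

*(i) if $|z|\ge1$ and $z\notin\mathcal Z\cup\mathcal A$, every null field satisfies $\mathbb E[x_o\sigma_o\mathbf 1_{|T|=\infty}]=0$;*

*(ii) if $z\in\mathcal Z$, some null field satisfies $\mathbb E[x_o\sigma_o]>0$.*

By (1), the indicator in (i) matters only when $z=\pm1$.

**Proof of Theorem 1, given Proposition 3.** The graph $\mathcal G$ is contained in an Erdős–Rényi graph of fixed mean degree. With high probability, its $k_0$-core is therefore empty for some constant $k_0$ (Pittel et al., 1996), and its edges can be oriented with out-degrees at most $k_0$. Then $|x^*Ax|\le2\sqrt{k_0}\,\|x\|\,s$, where $s=\|W^{1/2}x\|$. If $|z|\le L$, $\|x\|\le1$ and $\|W^{-1/2}H_zx\|\le1$, expanding $x^*H_zx$ gives
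$$s^2\le s+2+L^2+2L\sqrt{k_0}\,s .$$
Hence $s\le C_0$ for a constant $C_0=C_0(L,k_0)$.

*(b)* Let $z\in\mathcal K$ and $\delta>0$. By (i), $W^{-1}\sigma$ is orthogonal to $\ker M$, so it lies in the closure of the range of $M^*$. Choose a bounded local $f$ with $\|W^{-1}\sigma-M^*f\|<\delta$, and evaluate it on $\mathcal G$. With high probability,
$$\|W^{1/2}f\|\le C_f\sqrt n,\qquad \|W^{-1/2}(\sigma-H_{\bar z}f)\|\le\delta\sqrt n .$$
On every graph, $\|W^{-1/2}(H_z-H_{z'})W^{-1/2}\|\le|z^2-z'^2|+|z-z'|$. The second bound thus holds, with $2\delta$, for all $z'$ in a fixed neighborhood of $z$. For such $z'$ and $\eta\le1$,
$$\omega_n(z',\eta)\le C_f\eta+2C_0\delta .$$
Take $\delta$ small, cover $\mathcal K$ by finitely many such neighborhoods, and then take $\eta$ small.

*(a)* Nonzero eigenvalues of $B$ have modulus at least one (Kotani and Sunada, 2000, applied to the 2-core). They are bounded with high probability, by comparison with the same Erdős–Rényi graph, whose non-backtracking spectral radius converges to its mean degree (Bordenave et al., 2018).

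It remains to cover neighborhoods of $\pm1$. For $\gamma\neq0,\pm1$, the vectors of $\ker H_\gamma$ vanish on tree components. We may therefore set $\sigma$ to zero on tree components with at most $J$ nodes. This local function converges to $\sigma\mathbf 1_{|T|=\infty}$ as $J\to\infty$, so the argument for (b) applies at $z=\pm1$.

*(c)* Scale the field of (ii) to have norm $1/2$, approximate it by a bounded local $f$, and use the vector $f/\sqrt n$. ∎

### 3.2 Real Parameters

Let $z=r$ be real, with $|r|>1$. We may work with real fields. The following inequality is proved in Appendix A.

**Lemma 4.** *Let $y$ be a real bounded local field and $\bar y(\ell,\theta)=\mathbb E[y_o\mid\ell_o=\ell,\theta_o=\theta]$. With primes denoting an independent copy,*
$$\mathbb E[y_o(H_ry)_o]\ge(r^2-1)\Big(\mathbb E[\bar y^2]-\frac1r\,\mathbb E[\theta\theta'C_{\ell\ell'}\,\bar y\,\bar y']\Big).$$

Put $\tilde d_i=d_i+r^2-1$ and $(Py)_i=(r/\tilde d_i)\sum_{j\sim i}y_j$. The operator $P$ is bounded and self-adjoint for the equivalent inner product $\langle x,y\rangle_r=\mathbb E[\tilde d_ox_oy_o]$. Its fixed points are the null fields.

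Let $\phi=\sigma/\tilde d$, and let $\mathcal H$ be the closed span of the fields $P^j\phi$. The projection $x$ of $\phi$ on the null fields belongs to $\mathcal H$, and $\mathbb E[x_o\sigma_o]=\langle x,x\rangle_r$. To prove (i), we must show that $x=0$.

Every $y\in\mathcal H$ has $\bar y(\ell,\theta)=v_\ell\,g_y(\theta)$ for some function $g_y$, and $\mathbb E[y_o\sigma_o]=\mathbb Eg_y$. By continuity, Lemma 4 gives
$$\langle y,(I-P)y\rangle_r\ge(r^2-1)\Big(\mathbb E[g_y^2]-\frac\nu r\,\mathbb E[\theta g_y]^2\Big),\qquad y\in\mathcal H. \tag{3}$$

We also use the biased random walk $(Z_j)$ of Lyons (1990), started at $o$. From $i$, it moves to each child with probability $1/\tilde d_i$ and to the parent with probability $r^2/\tilde d_i$. At the root it dies with the remaining probability. If it never dies, it tends to infinity. Writing $|i|=d(o,i)$, its transition probabilities are $P(i,j)r^{|i|-|j|}$. Therefore
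$$m_j:=\langle\phi,P^j\phi\rangle_r=\mathbb E\big[(r\lambda)^{|Z_j|}/\tilde d_{Z_j}\,;\ \text{alive at time }j\big]. \tag{4}$$

If $r\notin\mathcal Z$, one of three cases occurs.

**Case 1: $\nu\Phi/r<1$.** Since $\mathbb E[\theta g]^2\le\Phi\,\mathbb E[g^2]$, inequality (3) with $y=x$ forces $g_x=0$. Hence $x=0$.

**Case 2: $0<r\lambda<1$.** By (4) and dominated convergence, $\langle x,x\rangle_r\le m_{2j}\to0$.

**Case 3: $r\lambda>1$ and $\nu\Phi/r>1$.** We first show that $(m_j)$ is unbounded. Start the walk at the root of a branch, and stop it when it leaves the branch. Let $F_s(i)$ be the expectation of $s^{\tau_i}\mathbf 1_{\tau_i<\infty}$, where $\tau_i$ is the hitting time of $i$. Set
$$\beta_L(s)=(r\lambda)^L\,\mathbb E\sum_{i\text{ at depth }L}F_s(i).$$
The quantity $F_s(i)$ does not depend on the descendants of $i$. Concatenating walks thus gives $\beta_{jL}(s)\ge\beta_L(s)^j$.

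If the walk stays in the branch forever with positive probability, then $\beta_L(1)\ge\mathrm{const}\cdot(r\lambda)^L$. Otherwise all side excursions return, and the gambler's ruin formula gives $F_1(i)=(r^2-1)/(r^{2L+2}-1)$. In that case $\beta_L(1)\ge(1-r^{-2})(\nu\Phi/r)^L$.

Either way, $\beta_L(1)>1$ for some $L$, and so $\beta_L(s)>1$ for some $s<1$. By (4), $\sum_js^jm_j$ is at least a fixed positive multiple of every $\beta_{jL}(s)$. The series diverges, so $(m_j)$ is unbounded.

The $m_j$ are the moments of the spectral measure of $\phi$, and they are nonnegative. If this measure were carried by $(-\infty,1]$, the odd moments would force it onto $[-1,1]$, and $(m_j)$ would be bounded. Hence some $y\in\mathcal H$ has $\langle y,(I-P)y\rangle_r<0$.

Adding a multiple of $x$ to $y$ does not change this value. If $\mathbb E[\theta g_x]\neq0$, we could thereby arrange $\mathbb E[\theta g_y]=0$, contradicting (3). So $\mathbb E[\theta g_x]=0$. Then (3) gives $g_x=0$, and $x=0$.

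**The two values in $\mathcal Z$.** Both fields below are classical linear estimators (Kesten and Stigum, 1966; Evans et al., 2000).

If $r=c/\nu$, then $r\lambda=1$, and $\langle\sigma,P^j\sigma\rangle_r=\mathbb E[\tilde d_o;\text{alive at time }j]$ is bounded. The Cesàro means of $P^j\sigma$ therefore converge to a null field $x$, and $\mathbb E[x_o\sigma_o]$ is the probability that the walk never dies. This probability is positive, because the walk is transient on infinite trees when $r^2<c\Phi$ (Lyons, 1990).

If $r=\nu\Phi$, let $A_L$ be the operator that sums over the vertices at distance $L$. The martingale $r^{-L}A_L\sigma$, $L\ge1$, has increments of squared norm $O((c\Phi/r^2)^L)$, so it converges to a field $x$. For $L\ge2$ we have $AA_L=A_{L+1}+(D-I)A_{L-1}$, which gives $H_rx=0$. Moreover $\mathbb E[x_o\sigma_o]=1/\Phi$. This proves (ii).

### 3.3 Non-Real Parameters

Call $z$ *resonant* if, with positive probability, $T$ carries a nonzero square-summable solution of $H_zf=0$. The next two lemmas are proved in Appendices B and C.

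**Lemma 5.** *There are finitely many resonant $z$ with $|z|>1$, and they are algebraic integers. There are none if $\theta\equiv1$.*

**Lemma 6.** *Let $|w|<1$, $w\notin[0,\infty)$ and $\Psi(s)=ws/(1+s)$. Let $X$ be a measurable function of the unlabeled branch, with values in $\mathbb C\setminus\{-1\}$, that vanishes on finite branches. Suppose that almost surely*
$$X=\sum_j\Psi(X_j), \tag{5}$$
*where $X_j$ is its value on the branch of the $j$-th child. Then one of the following holds:*

- *$X=0$ almost surely;*
- *there is $V\in\{\mathbb R,\mathbb C\}$, containing $w$ and almost surely $X$, such that near every point of $V$ the law of $X$ dominates a positive multiple of Lebesgue measure on $V$.*

We put the non-real resonant values with $|z|>1$ in $\mathcal A$, and fix any other non-real $z$ with $|z|>1$. Let $x$ be the projection of $\phi=W^{-1}\sigma$ on the null fields. Suppose for a contradiction that $x\ne0$, so that $\mathbb E[x_o\sigma_o]=\|x\|^2>0$.

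#### 3.3.1 Every Branch Carries a Decaying Solution

A *decaying solution* on $T_{ab}$ is a square-summable function $\varphi$ on $T_{ab}\cup\{a\}$ with $H_z\varphi=0$ on $T_{ab}$. Call the branch *good* if it carries a nonzero one. Finite branches are good, by (1).

Almost surely, a nonzero decaying solution has $\varphi_a\neq0$. Indeed, if $\varphi_a=\varphi_b=0$, extending $\varphi$ by zero gives a square-summable solution on $T$. If $\varphi_a=0\ne\varphi_b$ had positive probability, two such branches would meet at the root with positive probability, and a combination of their solutions would again give one.

Also $\varphi_b\ne0$. Otherwise $\varphi$ would vanish on the branches of the children of $b$, and the equation at $b$ would give $\varphi_a=0$. Thus all the children of a good branch have good branches, and the probability $g$ of being good satisfies $g\le\mathsf f(g)$.

We now extract decaying solutions from $x$. Put
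$$\xi_{ab}=\sigma_b-\lambda\sigma_a,\qquad \psi^{ab}_i=\mathbb E_T[x_i\,\xi_{ab}].$$
Each $\psi^{ab}$ solves $H_z\psi=0$ on $T$. For fixed $i$, the variables $\xi_{ab}$ on edges pointing away from $i$ are orthogonal, with variance $1-\lambda^2$. Bessel's inequality and mass transport give
$$\mathbb E\sum_{b\sim o}\ \sum_{i\in T_{bo}}W_i|\psi^{ob}_i|^2\le\|x\|^2. \tag{6}$$
So $\psi^{ab}$ is a decaying solution on the branch $T_{ba}$ behind the edge.

For each neighbor $a$ of $b$, we have the identity
$$(1-\lambda^2)\,\mathbb E_T[x_\cdot\,\sigma_b]-\lambda\sum_{j\sim b}\psi^{bj}=\psi^{ab}-\lambda\sum_{j\sim b,\,j\ne a}\psi^{bj}. \tag{7}$$
The left side does not depend on $a$, and the right side is square-summable on $T_{ba}$. This function is thus a square-summable solution on all of $T$, and both sides vanish.

Since the left side vanishes, with positive probability $\psi^{ob}_o\neq0$ for some $b\sim o$. Since the right side vanishes, this edge extends to a ray on whose every edge $\psi^{ab}_o\ne0$. Beyond a fork of this ray, the branch $T_{ba}$ is infinite and good. Hence $g>q$. As $\mathsf f(s)<s$ on $(q,1)$, we conclude that $g=1$.

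By (2), the ratio $\Gamma=\varphi_b/\varphi_a$ depends only on the unlabeled branch. Put $Y=w(1-z\Gamma)$, and let $X=\sum_jY_j$ be the sum over the children of $b$. The equation at $b$ reads $z\Gamma(1+X)=1$. Therefore $X\neq-1$ and $Y=\Psi(X)$, so (5) holds. On finite branches, $\Gamma=t$ and $X=0$.

#### 3.3.2 The Field Obeys the Cavity Equations

We claim that
$$h_b:=x_b-\Gamma(T_{ab})\,x_a\quad\text{is a function of the labeled branch }T_{ab}. \tag{8}$$
Sample $(T,a,b)$ from the edge law. Obtain $T'$ by resampling everything outside the labeled branch $T_{ab}$, conditionally on it. It suffices to show that $h_b$ is the same in both trees.

For $\eta>0$, put $x^\eta=\eta^2(M^*M+\eta^2)^{-1}\phi$ and $y^\eta=Mx^\eta/\eta$. Then
$$H_zx^\eta=\eta Wy^\eta,\qquad H_{\bar z}y^\eta=\eta(\sigma-Wx^\eta).$$
By the spectral theorem, $x^\eta\to x$ and $y^\eta\to0$ as $\eta\to0$. Along a subsequence, this holds almost surely at every vertex of both trees. Let $\Delta$ and $\tilde\Delta$ be the differences of $x^\eta$ and of $y^\eta$ between the two trees, on $T_{ab}\cup\{a\}$.

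These differences are square-summable. To see this, write
$$x^\eta=\frac{\eta^2}{\Lambda}\sum_{j\ge0}N^j\phi,\qquad N=I-\frac{M^*M+\eta^2}{\Lambda},$$
with $\Lambda$ large. The operator $N$ has range two. Its norm is at most $1-\eta^2/\Lambda$, both on fields and on each fixed tree. In particular, $\sum_j|(N^j\phi)_i|<\infty$ almost surely at every vertex.

Let $\delta_j$ be the difference of $N^j\phi$ between the two trees on $T_{ab}$, extended by zero to $T$. Then $\delta_0=0$. Moreover, $\delta_{j+1}-N\delta_j$ is supported on a fixed finite set near the edge, with entries summable in $j$. Hence $\sum_j\|\delta_j\|<\infty$. So $\Delta$ is square-summable, and then so is $\tilde\Delta$.

On $T_{ab}$ we have $H_z\Delta=\eta W\tilde\Delta$ and $H_{\bar z}\tilde\Delta=-\eta W\Delta$. Applying (2) to $\overline{\tilde\Delta}$ and $\Delta$ gives
$$\eta\sum_{i\in T_{ab}}W_i\big(|\Delta_i|^2+|\tilde\Delta_i|^2\big)=z\big(\overline{\tilde\Delta_a}\,\Delta_b-\overline{\tilde\Delta_b}\,\Delta_a\big)\longrightarrow0 .$$
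Now apply (2) to $\varphi$, normalized by $\varphi_a=1$, and $\Delta$. By the Cauchy–Schwarz inequality,
$$z(\Delta_b-\Gamma\Delta_a)=\eta\sum_{i\in T_{ab}}W_i\varphi_i\tilde\Delta_i\longrightarrow0 .$$
This proves (8).

#### 3.3.3 The Field Cannot Be Normalized

Substituting (8) in the equation at the root gives
$$\Big(1-w+\sum_{b\sim o}Y_b\Big)x_o=t\sum_{b\sim o}h_b. \tag{9}$$
The bracket is almost surely nonzero. Otherwise the decaying solutions would glue into a square-summable solution on $T$.

Suppose first that $X=0$ almost surely. Then $\Gamma=t$, the variable $h_b$ is integrable under the edge law, and the equation at $b$ reads $zh_b=\sum_jh_j$. The vector $\bar h$ of means of $h_b$ given $\ell_b$ thus satisfies $z\bar h=\Phi C\Pi\bar h$. Since $C\Pi$ has real spectrum, $\bar h=0$. Then (9) gives $\mathbb E[x_o\sigma_o]=0$, a contradiction.

So the second alternative of Lemma 6 holds. Multiply (9) by $\xi_{ob}$ and average over the labels. Only the term $h_b$ survives, and
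$$\Big(1-w+\sum_{j\sim o}Y_j\Big)\psi^{ob}_o=t\,\kappa(T_{ob}),\qquad\text{where }\ \kappa(T_{ob})=\mathbb E_T[h_b\,\xi_{ob}].$$
By (8), $\kappa$ depends only on the unlabeled branch. It is nonzero with positive probability, because $\psi_o^{ob}$ is. By (6) and the edge law, two independent branches $T_1,T_2$ satisfy
$$\mathbb E\,\frac{|\kappa(T_1)|^2}{|1-w+Y(T_1)+X(T_2)|^2}<\infty .$$
Hence $\mathbb E|X-s|^{-2}<\infty$ for some $s\in V$. But $|\cdot-s|^{-2}$ is not integrable near $s$, on the line or in the plane. This contradicts Lemma 6, and (i) follows.

### 3.4 The Unit Circle

Let $x$ be a null field with $|z|=1$.

**The values $z=\pm1$.** Here $0=2\,\mathbb E[\bar x_o(H_zx)_o]=\mathbb E\sum_{b\sim o}|x_o-zx_b|^2$, so $x_i=z^{|i|}x_o$. Given $T$, the variables $\sigma_i$ tend weakly to zero as $|i|\to\infty$, because $|\lambda|<1$. Hence $|\mathbb E_T[x_i\sigma_i]|\to0$.

If this function of $i$ were nonzero on an infinite tree, every vertex could spread a unit mass over its finite set of maximizers. This would violate mass transport, so (i) holds.

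**The other values.** Now $x=0$ on finite trees. By (1) and (2), $x_b=tx_a$ whenever $T_{ab}$ is finite. Taking the imaginary part of $t\,\mathbb E[\bar x_o(H_zx)_o]=0$ gives
$$\mathbb E[(d_o-2)|x_o|^2]=0 .$$

Let $d_i^*$ be the number of infinite branches at $i$. Sending mass $|x_a|^2=|x_b|^2$ from $a$ to $b$ whenever $T_{ab}$ is finite gives
$$\mathbb E[(d_o-d_o^*)|x_o|^2]=\mathbb E[\mathbf 1_{d^*_o=1}|x_o|^2].$$
Together, these yield $\mathbb E[(d_o^*-2)_+|x_o|^2]=0$. Thus $x$ vanishes at forks.

If $x$ is not identically zero, it is therefore nonzero on a path joining two consecutive forks. Along this path $(z^2+1)x_j=z(x_{j-1}+x_{j+1})$, so $x_j$ is proportional to $z^j-z^{-j}$. Hence $z^2$ is a root of unity, of some order $m\ge2$ that divides the length of the path. The equation at the final fork forces $x$ to be nonzero on another such path, and so on.

We obtain a ray whose vertices have only finite side branches, except at positions divisible by $m$. The expected number of such paths of length $jm$ from the root is $O((c\Phi\alpha^{m-1})^j)$. So $x=0$ unless $c\Phi\alpha^{m-1}\ge1$. We add the finitely many corresponding values of $z$ to $\mathcal A$.

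If $\theta\equiv1$, then $\alpha e^{-\alpha}=ce^{-c}$, which says that the logarithmic mean of $\alpha$ and $c$ is one. Their geometric mean is smaller, so $c\alpha<1$ and nothing is added. This completes the proof of Proposition 3. ∎

## 4. Comments and Conclusions

Theorem 1 limits how far the algorithm of Dall'Amico et al. (2021) can be improved by choosing other null vectors. Since $\mathcal A$ is finite and non-real, any rule that selects a real $r\neq0,\pm1$ with an informative null vector must return $c/\nu_p$ or $\nu_p\Phi$, up to $o(1)$. Complex parameters add nothing, except possibly near $\mathcal A$.

The theorem also bounds the number of matrices from below. The sets $\mathcal Z$ attached to distinct eigenvalues above the threshold are disjoint. If null vectors at real parameters other than $0,\pm1$ are to correlate with $m$ class directions having distinct eigenvalues, then $m$ different Bethe-Hessians are needed.

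We have treated linear correlation only, and we give no rate of convergence. Part (c) provides approximate null vectors built from the labels. It does not assert that $B$ has an exact eigenvalue near $c/\nu$. Likewise, the correlation in Proposition 2 comes from an eigenspace of dimension proportional to $n$, and it does not provide an algorithm.

The proof adapts several known ideas. The inverse-square test of Section 3.3.3 is in the spirit of Simon and Wolff (1986). Ratios such as $\Gamma$ are the usual cavity variables, which Dong and McKenzie (2026b) use to construct outlier eigenvectors. For real $w\in(0,1]$, equation (5) is the conductance recursion, whose regularity was raised as a question by Lyons et al. (1997).

## Appendix A. An Energy Inequality on the Tree

**Proof of Lemma 4.** Here vertices keep their weights, and $K(a,b)=\theta_a\theta_bC_{\ell_a\ell_b}$. Give the edges independent uniform times in $[0,1]$. Let $T_s$ be the cluster of the root formed by the edges with time at most $s$. It is the limiting tree for the kernel $sK$, so it satisfies mass transport.

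The process $(T_s)$ is Markov, as in Aldous and Pitman (1998), with generator
$$\mathcal D_sF(T,o)=\sum_{a\in T}\mathbb E'\big[K(a,o')\big(F(T^a,o)-F(T,o)\big)\big].$$
Here $(T',o')$ is an independent copy of $T_s$, and $T^a$ joins $T$ to $T'$ by the edge $ao'$. Within a ball of fixed radius, the jump rate is at most a constant times the size of the corresponding ball of $T_1$, which has all moments. Kolmogorov's equations therefore apply to the local functions below.

Let $y^s(T,o)=\mathbb E[y(T_1,o)\mid T_s=T]$. It is bounded and local, and $(\partial_s+\mathcal D_s)y^s=0$. Let $Q(s)$ be the mean of $y^s_o(H_ry^s)_o$ on $T_s$. Then $Q(1)$ is the left side of the lemma, and $Q(0)=(r^2-1)\mathbb E[\bar y^2]$.

Put $\Delta^a_i=y^s(T^a,i)-y^s(T,i)$, a finitely supported function on $T$. Let $U$ and $U'$ be the values of $y^s$ at $o$ and $o'$ in $T^o$. The product rule gives
$$(\partial_s+\mathcal D_s)\big[y_o^s(H_ry^s)_o\big]=\sum_{a\in T}\mathbb E'\big[K(a,o')\,\Delta^a_o(H_r\Delta^a)_o\big]+\mathbb E'\big[K(o,o')\,U(U-rU')\big].$$
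Exchanging the roles of $o$ and $a$ by mass transport,
$$Q'(s)=\mathbb E\Big[K(o,o')\big((\Delta^o)^{\mathsf T}H_r\Delta^o+U^2-rUU'\big)\Big].$$
For finitely supported $\Delta$ on a tree, with $p(i)$ the parent of $i$,
$$\Delta^{\mathsf T}H_r\Delta=(r^2-1)\Delta_o^2+\sum_{i\neq o}(r\Delta_i-\Delta_{p(i)})^2\ge(r^2-1)\Delta_o^2 .$$
Let $u=y^s(T,o)$ and $u'=y^s(T',o')$. Symmetrizing in the two trees, we obtain
$$2Q'(s)\ge\mathbb E\Big[K(o,o')\Big((r^2-1)\big[(U-u)^2+(U'-u')^2\big]+U^2+U'^2-2rUU'\Big)\Big].$$
The inner expression is strictly convex in $(U,U')$, and its minimum is $-2(r^2-1)uu'/r$. Given the label and weight of the root, $u$ has mean $\bar y$. Hence
$$Q'(s)\ge-\frac{r^2-1}{r}\,\mathbb E[\theta\theta'C_{\ell\ell'}\,\bar y\,\bar y'].$$
Integrating over $s\in[0,1]$ concludes the proof. ∎

## Appendix B. Square-Summable Solutions

The first part of the argument adapts the analysis of spectral atoms by Salez (2020) to the non-Hermitian matrix $H_z$.

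**Proof of Lemma 5.** Let $z$ be resonant, with $|z|>1$. Let $\mathcal N$ be the space of square-summable solutions on $T$. Let $S$ be the union of their supports, and $\partial S$ its outer vertex boundary.

*Components.* By (2), the evaluations of $\mathcal N$ at two adjacent vertices of $S$ are proportional. On a component $\mathcal C$ of $S$, all elements of $\mathcal N$ are thus multiples of a single nowhere vanishing function $\psi^{\mathcal C}$. Normalize it by $\sum_{i\in\mathcal C}W_i|\psi_i^{\mathcal C}|^2=1$. If each vertex of $\mathcal C$ sends mass $W_i|\psi_i^{\mathcal C}|^2$ to each $i\in\mathcal C$, mass transport shows that $\mathcal C$ is finite.

Let $(a_j,b_j)$, with $a_j\in\mathcal C$, be the edges leaving $\mathcal C$. There is at least one, by (1). Pairing $\psi^{\mathcal C}$, extended by zero, with (1) gives
$$\sum_j\psi^{\mathcal C}_{a_j}\,t^{d(b_j,b_l)}=0\quad\text{for every }l.$$
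This is impossible with one edge. With two edges it forces $t^{2d(b_1,b_2)}=1$, which is impossible since $|z|>1$. So each component has at least three boundary edges.

*Counting.* Let $\delta=\mathbb E[\mathbf 1_{o\in S}/|\mathcal C_o|]$ be the density of components. We claim that
$$\mathbb P(o\in\partial S)\le\delta. \tag{10}$$
For $b\in\partial S$, set $J(b,\mathcal C)=\psi^{\mathcal C}_a/\sqrt{W_b}$ if $b$ has a neighbor $a\in\mathcal C$, and $0$ otherwise. By the Cauchy–Schwarz inequality, the matrix with entries $|J(b,\mathcal C)|$ is bounded between the unweighted $\ell^2$ spaces. Every $f=\sum f_{\mathcal C}\psi^{\mathcal C}\in\mathcal N$ satisfies $Jf=0$.

Suppose that $J^{\mathsf T}y=0$. Then $y_bJ(b,\mathcal C)f_{\mathcal C}$ is an absolutely summable function on the edges of a forest, with zero sum at every node. Summing with alternating signs over one side of an edge shows that it vanishes. Since $f_{\mathcal C}$ can be chosen nonzero for any given $\mathcal C$, we get $y=0$.

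So $J^{\mathsf T}$ is injective, and its polar decomposition provides an isometry $O$. Let $b$ spread mass $|O(\mathcal C,b)|^2$ evenly over $\mathcal C$. Each $b$ sends mass one, and each component receives at most one. This proves (10).

*Poisson estimate.* Call $T_{ab}$ *pinning* if it carries a decaying solution with $\varphi_a=0\neq\varphi_b$. Let $R$ be the number of pinning branches at $o$.

If $o\in\partial S$, its neighbors in $S$ are roots of pinning branches, and the equation at $o$ shows that there are at least two. Conversely, suppose $R\ge2$. Combining the solutions in pairs puts all the pinning roots in $S$, and (2) gives $o\notin S$. So $o\in\partial S$ exactly when $R\ge2$, and then $o$ has $R$ neighbors in $S$. With (10), this yields
$$\mathbb P(R\ge2)\le\delta\le\min\Big\{\tfrac13\,\mathbb E[R;R\ge2],\ 1-\mathbb P(R\ge2)\Big\}. \tag{11}$$

Given $\theta_o$, the variable $R$ is $\mathrm{Poi}(\rho\theta_o)$ for some $\rho>0$. For $R\sim\mathrm{Poi}(s)$, the function $e^ss^{-2}\,\mathbb E[R-3;R\ge2]$ is increasing in $s$. It is negative at $s=2$, because $7e^{-2}<1$. Hence (11) forces $\rho\theta_{\max}>2$, and
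$$\mathbb P(R\ge2)\ge\delta_0:=\mathbb P\big(\mathrm{Poi}(2\theta_{\min}/\theta_{\max})\ge2\big).$$
If $\theta\equiv1$, then $\delta_0=1-3e^{-2}>1/2$, which contradicts (11).

In general, $\delta\ge\delta_0$ and $\mathbb E[d_o]=c$. So with positive probability some component has total degree at most $c/\delta_0$. The value $z$ is a root of the monic integer polynomial $\det(H_z|_{\mathcal C})$, and only finitely many such polynomials arise from these components. ∎

## Appendix C. Regularity of the Cavity Recursion

We use the Mackey–Weil theorem (Mackey, 1957, Theorem 7.1) in the following form. *If a standard Borel group carries a probability measure that is quasi-invariant under all translations, then it has a locally compact group topology with the same Borel sets, and the measure is equivalent to Haar measure.*

The comparison of small balls in Step 1 is related to the entropy and dimension estimates of Ledrappier (1983). Here branching takes the place of any moment assumption.

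**Proof of Lemma 6.** Condition the branch to be infinite. Let $\mu$ be the law of $X$ and $\varrho$ that of $\Psi(X)$. Let $p_j$ be the probability that exactly $j$ children have infinite branches. Then $p_j>0$ for all $j\ge1$, and
$$\mu=\sum_{j\ge1}p_j\,\varrho^{*j}. \tag{12}$$

**Step 1: $\delta_s*\varrho\ll\mu$ for $\varrho$-almost every $s$.**

Choose uniformly a child with an infinite branch, and write $X=S+\Psi(X_1)$. Here $X_1\sim\mu$ is independent of $S$. Let $\mathsf B(x,\epsilon)$ denote a ball, and put $m_\epsilon(x)=\mu(\mathsf B(x,\epsilon))$. By the Besicovitch differentiation theorem, the limit
$$\mathsf D=\lim_{\epsilon\to0}\frac{m_\epsilon(X)}{(\delta_S*\varrho)(\mathsf B(X,\epsilon))}$$
exists and is finite almost surely. If $\mathsf D>0$ almost surely, then $\delta_S*\varrho\ll\mu$ almost surely, which proves the step because $p_2>0$.

Since $\Psi$ is a Möbius map, the denominator is at most $m_{L\epsilon}(X_1)$ for small $\epsilon$, with $L=L(X_1)<\infty$. For fixed $L\ge1$,
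$$\mathbb E\,\frac{m_{L\epsilon}(X_1)}{m_\epsilon(X_1)}=\int\mu(dy)\int_{\mathsf B(y,L\epsilon)}\frac{\mu(dx)}{m_\epsilon(x)}=O(L^2).$$
Indeed, the ball is covered by $O(L^2)$ sets of diameter less than $\epsilon$, and each contributes at most one. Consequently, $m_\epsilon(X)/m_\epsilon(X_1)$ is tight as $\epsilon\to0$, and it tends to zero in probability on $\{\mathsf D=0\}$.

Suppose that $\mathbb P(\mathsf D=0)>0$. Repeat the uniform choice to obtain a ray. The pieces of the tree hanging off its successive vertices are independent and identically distributed. The successive copies of $\mathsf D$ thus form a stationary ergodic sequence, and almost surely one of them is zero.

Take two such rays, independent given the tree. Choose $J$ so that, with probability above $0.99$, they have separated by depth $J$ and both have met a zero before that depth. Let $X',X''$ be the values at depth $J$. Multiplying the ratios along each ray, we find that for small $\epsilon$,
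$$\mathbb P\big(m_\epsilon(X)<\min\{m_\epsilon(X'),m_\epsilon(X'')\}\big)\ge0.98 .$$

Let $a$ be a median of $m_\epsilon(X)$. Given that the rays have separated, $X'$ and $X''$ are independent with law $\mu$. The minimum is therefore at most $a$ with probability at least $0.99\cdot\frac34$. It follows that $\mathbb P(m_\epsilon(X)<a)>1/2$, which is impossible for a median.

**Step 2: the measure class of $\mu$.**

The set $\Si{}gma=\{s:\delta_s*\mu\ll\mu\}$ is a Borel additive semigroup. By (12), $\mu*\varrho\ll\mu$. Step 1 then gives $\varrho(\Sigma)=1$, and hence $\mu(\Sigma)=1$.

Let $\tilde\mu$ be the law of the difference of two independent samples of $\mu$. For $s\in\Sigma$, both $\delta_{s}*\tilde\mu$ and $\delta_{-s}*\tilde\mu$ are absolutely continuous with respect to $\tilde\mu$. The Borel group $\mathbb G=\{s:\delta_s*\tilde\mu\sim\tilde\mu\}$ therefore contains $\Sigma-\Sigma$, and $\tilde\mu(\mathbb G)=1$.

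Also $\mu\ll\tilde\mu$. Indeed, if $\tilde\mu(E)=0$, then $\mu(E+s)=0$ for some $s\in\Sigma$, and so $\mu(E)=(\delta_s*\mu)(E+s)=0$.

By the Mackey–Weil theorem, $\mathbb G$ is a locally compact abelian group whose Haar measure is equivalent to $\tilde\mu$. Its inclusion in $\mathbb C$ is a measurable homomorphism, hence continuous. By the structure theorem, $\mathbb G$ has an open subgroup that is the product of some $\mathbb R^d$ and a compact group. The compact factor is trivial, because it embeds in $\mathbb C$.

This open subgroup is thus a real linear subspace $V$ of $\mathbb C$. It has countable index, because each coset has positive measure. So $\mu$ is absolutely continuous with respect to Lebesgue measure on countably many translates of $V$.

**Step 3: the possible subspaces.**

Suppose $V=\{0\}$. Then $\mu$ and $\varrho$ are atomic, and their largest atoms have the same mass. The largest atom of $\varrho^{*j}$ is at most that of $\varrho$, and it tends to zero unless $\varrho$ is a point mass. By (12), $\varrho$ must be a point mass. Then so is $\mu$, and (12) gives $X=0$.

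Suppose $V$ is a line. The map $\Psi$ sends any line that avoids $-1$ into a circle, and circles are $\mu$-null. Since $\varrho\ll\mu$, the measure $\mu$ is carried by the single line $-1+V$. Both $\varrho$ and $\varrho*\varrho$ are then carried by this line, which forces $V=\mathbb R$. Finally, $w=\Psi(X)(1+X)/X$ is real.

We may thus assume that $\mu$ is absolutely continuous on $V\in\{\mathbb R,\mathbb C\}$, with $w\in V$.

**Step 4: positivity.**

Let $U$ be the open set of points of $V$ near which some $\varrho^{*j}$ dominates a positive multiple of Lebesgue measure. It is nonempty, because a convolution of two densities dominates a nonzero nonnegative continuous function. Clearly $U+U\subset U$, and (12) gives $\Psi(U\setminus\{-1\})\subset U$.

The map $\chi(s)=s/(s+1-w)$ satisfies $\chi\circ\Psi=w\chi$. For all but countably many $s\in U$, the iterates $\Psi^j(s)$ therefore stay in $U$, and
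$$\Psi^j(s)=(1-w)\chi(s)\,w^j(1+o(1)).$$
A closed additive semigroup contains the half-line in every limiting direction of its small elements. Since the powers of $w/|w|$ are recurrent, $\overline U$ contains the convex cone generated by all the points $(1-w)\chi(s)(w/|w|)^j$.

This cone is $V$. If $w$ is not real, its powers positively span the plane. If $w<0$, both signs occur, and $\chi(s)$ ranges over a dense subset of an open subset of $V$.

So $U$ is dense in $V$. For every $s\in V$, the open set $s-U$ then meets $U$, and $s\in U+U\subset U$. Hence $U=V$, and (12) concludes the proof. ∎

## Appendix D. An Exceptional Eigenvalue

**Proof of Proposition 2.** Let a node be *heavy*, with weight $\Theta\ge2$, with probability $1/(2\Theta-1)$. Otherwise it is *light*, with weight $1/2$. Then $\mathbb E\theta=1$ and $\Phi\ge\Theta/2$, so Assumption 1 holds for large $\Theta$.

Let $S$ be the set of light nodes that have exactly two neighbors, both heavy. By local convergence, with high probability there are at most $n/\Theta$ heavy nodes, $|S|\ge c^2e^{-c/2}n/64$, and $\sum_j\theta_j\le2n$.

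At $z=\sqrt{-1}$ we have $H_z=D-2I-zA$. Its kernel contains the space $E$ of real vectors supported on $S$ that sum to zero around each heavy node. The orthogonal complement $E^\perp$ in $\mathbb R^S$ has dimension at most $n/\Theta$.

Condition on the graph and the weights. Given all the other labels, the probability that a node of $S$ has label $a$ is proportional to the product of $\pi_a$, two entries of $C$, and a factor coming from its non-neighbors. For large $n$, this last factor lies in $[e^{-2\max C},1]$. So every label has conditional probability bounded below, uniformly in $\Theta$.

Since $v$ is not constant, a Chernoff bound provides $\varepsilon,\beta>0$, independent of $\Theta$, such that for every fixed $y\in\mathbb R^S$,
$$\mathbb P\big(\|\sigma_S-y\|\le2\varepsilon\sqrt n\big)\le e^{-\beta n}.$$
The ball of radius $\|v\|_\infty\sqrt n$ in $E^\perp$ has an $\varepsilon\sqrt n$-net with at most $(1+2\|v\|_\infty/\varepsilon)^{n/\Theta}$ points. For large $\Theta$, a union bound shows that, with high probability, $\sigma_S$ is at distance more than $\varepsilon\sqrt n$ from $E^\perp$. Its projection on $E$ then has norm at least $\varepsilon\sqrt n$. ∎

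## References

- D. Aldous and R. Lyons. Processes on unimodular random networks. *Electron. J. Probab.*, 2007.
- D. Aldous and J. Pitman. Tree-valued Markov chains derived from Galton–Watson processes. *Ann. Inst. H. Poincaré Probab. Statist.*, 1998.
- C. Bordenave, M. Lelarge and L. Massoulié. Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. *Ann. Probab.*, 2018.
- S. Coste and Y. Zhu. Eigenvalues of the non-backtracking operator detached from the bulk. *Random Matrices Theory Appl.*, 2021.
- L. Dall'Amico, R. Couillet and N. Tremblay. Revisiting the Bethe-Hessian: improved community detection in sparse heterogeneous graphs. *NeurIPS*, 2019.
- L. Dall'Amico, R. Couillet and N. Tremblay. A unified framework for spectral clustering in sparse graphs. *J. Mach. Learn. Res.*, 2021.
- D. Dong and T. McKenzie. The Bethe-Hessian down to the percolation threshold. arXiv:2608.16672, 2026a.
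- D. Dong and T. McKenzie. Bethe Hessian recovery through the Kesten–Stigum regime. arXiv:2610.41802, 2026b.
- W. Evans, C. Kenyon, Y. Peres and L. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, 2000.
- L. Gulikers, M. Lelarge and L. Massoulié. Non-backtracking spectrum of degree-corrected stochastic block models. *ITCS*, 2017.
- R. van der Hofstad. *Random Graphs and Complex Networks*, Volume 2. Cambridge University Press, 2024.
- H. Kesten and B. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*, 1966.
- M. Kotani and T. Sunada. Zeta functions of finite graphs. *J. Math. Sci. Univ. Tokyo*, 2000.
- F. Krzakala, C. Moore, E. Mossel, J. Neeman, A. Sly, L. Zdeborová and P. Zhang. Spectral redemption in clustering sparse networks. *Proc. Natl. Acad. Sci. USA*, 2013.
- F. Ledrappier. Une relation entre entropie, dimension et exposant pour certaines marches aléatoires. *C. R. Acad. Sci. Paris*, 1983.
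- R. Lyons. Random walks and percolation on trees. *Ann. Probab.*, 1990.
- R. Lyons, R. Pemantle and Y. Peres. Unsolved problems concerning random walks on trees. In *Classical and Modern Branching Processes*, Springer, 1997.
- G. Mackey. Borel structure in groups and their duals. *Trans. Amer. Math. Soc.*, 1957.
- T. McKenzie. An Alon–Boppana bound for the non-backtracking operator. arXiv:2609.17529, 2026.
- S. Mohanty, P. Raghavendra and D. X. Wu. Robust recovery for stochastic block models, simplified and generalized. *STOC*, 2024.
- B. Pittel, J. Spencer and N. Wormald. Sudden emergence of a giant $k$-core in a random graph. *J. Combin. Theory Ser. B*, 1996.
- A. Saade, F. Krzakala and L. Zdeborová. Spectral clustering of graphs with the Bethe Hessian. *NeurIPS*, 2014.
- J. Salez. Spectral atoms of unimodular random trees. *J. Eur. Math. Soc.*, 2020.
- B. Simon and T. Wolff. Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians. *Comm. Pure Appl. Math.*, 1986.
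- L. Stephan and L. Massoulié. Non-backtracking spectra of weighted inhomogeneous random graphs. *Math. Stat. Learn.*, 2022.
- L. Stephan and Y. Zhu. Community detection with the Bethe-Hessian. *COLT*, 2025.
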